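# The sample complexity of a stochastic trust-region method with inexact restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many terms of a finite sum the method SIRTR of Bellavia, Krejić, Morini and Rebegoldi must evaluate to reach gradient norm $\epsilon$. Its accuracy requirements suggest a cost of order $\epsilon^{-4}$, against $\epsilon^{-6}$ for the standard trust-region method with random models. We prove that, for large sums and a fresh sample at each iteration, the worst-case cost has exact order $\epsilon^{-8}$ if the terms have bounded variance. The order is $\epsilon^{-4q/(q-1)}$ under a moment bound of order $q\in[2,3)$, and $\epsilon^{-6}\log(1/\epsilon)$ for all $q\ge3$. The lower bounds hold for every regular infeasibility measure and every rule for the trial sample size, even if all sampled gradients are exact. For bounded terms and gradients, we then show that exchanging a few indices of each sample lowers the cost to $O(\epsilon^{-4}\log(1/\epsilon))$, with the steps of the method unchanged.

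**Keywords:** finite-sum minimization, inexact restoration, trust-region methods, subsampling, worst-case sample complexity.

**AMS subject classifications:** 65K05, 90C26, 90C60.

## 1. Introduction

This paper concerns the cost of finding a near-stationary point of

$$\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x),\tag{1.1}$$

where the $\phi_i$ are continuously differentiable and $N\ge 2$. When $N$ is large, as in supervised learning, $f_N$ is replaced by averages $f_I=|I|^{-1}\sum_{i\in I}\phi_i$ over samples $I\subseteq\{1,\dots,N\}$. The relevant cost is then the total number of terms evaluated.

Trust-region methods with random models [7, 9] tie the sample size to the radius, so that the estimates are accurate with a fixed probability. Their total cost has been analyzed in [11, 13, 15].

A second line of work treats full precision as a constraint and applies the Inexact Restoration (IR) method of Martínez and Pilotta [17]; see [2, 6, 16]. Steps are judged by a merit function that weighs the estimated objective against a measure of inaccuracy. The algorithm SIRTR of Bellavia, Krejić, Morini and Rebegoldi [1] joins the two lines. Its iteration complexity is bounded in [1], its convergence in probability is proved in [3], and a variant for general noisy functions is given in [18].

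The distinctive feature of SIRTR is that its analysis asks for accurate gradients but not for accurate function values. We ask whether this saves samples, and whether a good choice of the infeasibility measure can make it do so. To our knowledge, there is no earlier lower bound on the sample complexity of SIRTR and no upper bound that is uniform in $N$.

Section 2 reviews the known sample size requirements and summarizes our results. Section 3 recalls the algorithm and proves matching lower and upper bounds for fresh samples. Section 4 presents a cheaper way of sampling, and Section 5 concludes.

## 2. Sample sizes in trust-region methods with random models

Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. We work with the following class of problems.

**Assumption 2.1.** The gradient $\nabla f_N$ is $L$-Lipschitz, $f_N\ge f_{low}$, and $f_N(x_0)-f_{low}\le\Delta_f$. For some $q\in[2,\infty]$, $\sigma>0$ and all $x$,

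$$\Big(\frac1N\sum_i|\phi_i(x)-f_N(x)|^q\Big)^{1/q}\le\sigma,\qquad \frac1N\sum_i\|\nabla\phi_i(x)-\nabla f_N(x)\|^2\le V_g .$$

For $q=\infty$ the first mean is a maximum.

Let $\delta_k$ be the trust-region radius and take $q=2$. The method STORM [7, 9] needs function errors of order $\delta_k^2$, hence samples of size $\delta_k^{-4}$. It takes $O(\epsilon^{-2})$ iterations, and for suitable parameters its total cost is essentially $\epsilon^{-6}$ [15]. The IR method of [18] imposes function accuracy of the same order.

The analysis of SIRTR only needs gradient errors of order $\delta_k$. The closing remark of [1, §3] observes that samples of size $O(\delta_k^{-2})$ achieve this, and expects them to grow more slowly than those of STORM. With $\epsilon^{-2}$ iterations at radii of order $\epsilon$, the cost would be $\epsilon^{-4}$. However, the constants in [1] involve the smallest positive value of the infeasibility measure, which is $1/N$ for the measure used there. The cost for large $N$ is therefore left undetermined.

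### 2.1. Our contribution

Define

$$M_q(\epsilon)=\begin{cases}\epsilon^{-2(q+1)/(q-1)},&2\le q<3,\\ \epsilon^{-4}\log(1/\epsilon),&3\le q\le\infty.\end{cases}$$

At any fixed confidence level and for large $N$, we obtain the following worst-case costs.

| Sampling | Terms | Cost | Result |
|---|---|---|---|
| fresh | bounded variance | $\Theta(\epsilon^{-8})$ | Theorems 3.7, 3.12 |
| fresh | $2<q<3$ | $\Theta(\epsilon^{-4q/(q-1)})$ | Theorems 3.7, 3.12 |
| fresh | $3\le q\le\infty$ | $\Theta(\epsilon^{-6}\log(1/\epsilon))$ | Theorems 3.7, 3.12 |
| with exchanges | bounded values and gradients | $O(\epsilon^{-4}\log(1/\epsilon))$ | Theorem 4.4 |

For $q\ge3$ the order with fresh samples is $\epsilon^{-2}\min\{N,M_q(\epsilon)\}$ for every $N$. Under the variance assumption used in [1], the expected comparison with STORM is reversed.

The cause is the penalty parameter. It never increases, so it records the largest sampling error seen so far, and each later step must lower the merit function by a comparable amount. Informally, $K=\epsilon^{-2}$ steps are possible only if the largest of $K$ errors is $O(1/K)$. For samples of size $M$ this error can be as large as $\max\{\sqrt{(\log K)/M},(KM)^{1/q}/M\}$, which gives $M_q(\epsilon)$. That noise can depress a monotone merit parameter is known for stochastic SQP methods [5]. Here we find the exact price of this effect, over adaptive sample size rules.

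The order $\epsilon^{-4}$ in the last row is known for trust-region methods that evaluate both ends of each step on a common sample [11, 13]; see also [4]. Variance reduction gives $\epsilon^{-3}$ for smooth terms [12]. What is new in Theorem 4.4 is that an IR method reaches order $\epsilon^{-4}$, up to a logarithm. Such a method compares each trial value with a stored one, and its Lyapunov function decreases on every run. Our construction borrows the idea of balanced samples from survey statistics [10].

## 3. The Algorithm

The infeasibility measure is a decreasing function $h$ on $\{1,\dots,N\}$ with $h(M)>0$ for $M<N$ and $h(N)=0$. Iteration $k$ starts from a point $x_k$, a sample size $N_k$ and a stored estimate $F_k$, which is denoted $f_{N_k}(x_k)$ in [1]. It selects a reference size $\widetilde N_{k+1}$, a trial size $N^t_{k+1}$ and a sample $I_k$. We write

$$h_k=h(N_k),\quad h^t_k=h(N^t_{k+1}),\quad d_k=h_k-h(\widetilde N_{k+1}),\quad J_k=f_{I_k}(x_k)-F_k .$$

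We call $J_k$ the *jump*: it is the change in the estimate at $x_k$ caused by the change of sample. The predicted and actual reductions are

$$\begin{aligned}\mathrm{Pred}_k(\theta)&=\theta(\delta_k\|g_k\|-J_k)+(1-\theta)d_k,\\ \mathrm{Ared}_k(\theta)&=\theta(F_k-f_{I_k}(x_k+p_k))+(1-\theta)(h_k-h_k^t).\end{aligned}$$

> **Algorithm 3.1: SIRTR [1].** The data are $x_0$, $N_0$, $\theta_0,r,\eta_1\in(0,1)$, $0<\delta_0<\delta_{\max}$, $\gamma>1$ and $\mu,\eta_2>0$. The value $F_0$ is an average of $N_0$ terms at $x_0$. For $k=0,1,\dots$:
>
> 1. If $k=0$ or iteration $k-1$ was successful, choose $\widetilde N_{k+1}\ge N_k$ with $h(\widetilde N_{k+1})\le rh_k$. Otherwise keep $\widetilde N_{k+1}=\widetilde N_k$.
> 2. If $N_k=N$, take $N^t_{k+1}=N$. Otherwise choose $N^t_{k+1}$ with $h^t_k-h(\widetilde N_{k+1})\le\mu\delta_k^2$.
> 3. Form a sampled gradient $g_k$ at $x_k$ and let $p_k=-\delta_kg_k/\|g_k\|$, or $p_k=0$ if $g_k=0$. Choose $I_k$ with $|I_k|=N^t_{k+1}$.
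> 4. Let $\theta_{k+1}$ be the largest $\theta\le\theta_k$ with $\mathrm{Pred}_k(\theta)\ge\eta_1d_k$.
> 5. The iteration is *successful* if $\mathrm{Ared}_k(\theta_{k+1})\ge\eta_1\mathrm{Pred}_k(\theta_{k+1})$ and $\|g_k\|\ge\eta_2\delta_k$. In that case $x_{k+1}=x_k+p_k$, $N_{k+1}=N^t_{k+1}$, $F_{k+1}=f_{I_k}(x_{k+1})$ and $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$. Otherwise $x_k,N_k,F_k$ are kept and $\delta_{k+1}=\delta_k/\gamma$.

An unsuccessful iteration changes neither $N_k$ nor the reference size, so $(1-r)h_k\le d_k\le h_k$ for all $k$. When the argument of $\mathrm{Pred}_k$ or $\mathrm{Ared}_k$ is omitted, it is $\theta_{k+1}$.

Let $\mathbb P_k$ and $\mathbb E_k$ be conditional on the history up to the end of Step 2 of iteration $k$. The samples are *fresh* if, under $\mathbb P_k$, the set $I_k$ is uniform among the subsets of size $N^t_{k+1}$. This is the setting of the sample size estimates in [1]. The hitting time and the cost are

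$$\mathcal K_\epsilon=\min\{k:\|\nabla f_N(x_k)\|\le\epsilon\},\qquad W_\epsilon=\sum_{k<\mathcal K_\epsilon}N^t_{k+1}.$$

The implementations in our upper bounds evaluate at most $4N^t_{k+1}$ values and gradients of terms in iteration $k$.

### 3.1. On the sequence $\{\theta_k\}$

Put $\lambda_k=(1-\theta_k)/\theta_k$, which is nondecreasing. For a constant $\underline F$, define

$$\Phi_k=\frac{F_k-\underline F}{\lambda_k}+h_k .$$

This is a rescaled form of the merit function of [1].

**Lemma 3.2.** *The following hold for every choice of samples.*

*i) If $N_k=N$, then $J_k=d_k=0$ and $\theta_{k+1}=\theta_k$. If $N_k<N$, then*

$$\frac1{\theta_{k+1}}=\max\Big\{\frac1{\theta_k},\frac{J_k-\delta_k\|g_k\|+d_k}{(1-\eta_1)d_k}\Big\},\qquad \mathrm{Pred}_k=\max\{\mathrm{Pred}_k(\theta_k),\eta_1d_k\},\tag{3.1}$$

$$\lambda_{k+1}d_k\ge J_k-\delta_k\|g_k\|.\tag{3.2}$$

*ii) The two reductions are related by*

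$$\mathrm{Ared}_k=\mathrm{Pred}_k-\theta_{k+1}\big(f_{I_k}(x_k+p_k)-f_{I_k}(x_k)-g_k^Tp_k\big)-(1-\theta_{k+1})\big(h^t_k-h(\widetilde N_{k+1})\big).\tag{3.3}$$

*iii) If $F_k\ge\underline F$, then $\Phi_{k+1}\le\Phi_k$. If moreover iteration $k$ is successful, then $\Phi_k-\Phi_{k+1}\ge\eta_1\mathrm{Pred}_k\ge\eta_1^2d_k$.*

*Proof.* The condition in Step 4 reads $\theta(J_k-\delta_k\|g_k\|+d_k)\le(1-\eta_1)d_k$. This gives (3.1) and the case $N_k=N$. Dividing $\mathrm{Pred}_k\ge0$ by $\theta_{k+1}$ gives (3.2). Identity (3.3) follows from the definitions.

For iii), replacing $\lambda_k$ by $\lambda_{k+1}$ does not increase $\Phi_k$. A successful step lowers the result by a further $\mathrm{Ared}_k/(1-\theta_{k+1})\ge\eta_1\mathrm{Pred}_k$. $\square$

### 3.2. Complexity analysis: the lower bound

We group the sample sizes into blocks $B_j=\{M:2^j\le M<2^{j+1}\}$. We assume only that the restoration phase treats sizes in the same block alike.

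**Assumption 3.3 (regularity).** There are $\kappa\ge1$ and nonrandom numbers $D_j>0$ such that, whenever $2^{j+1}\le N/2$,

$$h(2^j)-h(2^{j+1})\le\kappa D_j,\qquad D_j\le d_k\le\kappa D_j\quad\text{if }N_k\in B_j .$$

The implementation in [1, §4] has $h(M)=(N-M)/N$ and $\widetilde N_{k+1}=\min\{N,\lceil\tilde cN_k\rceil\}$ with $1<\tilde c<2$. It satisfies the assumption with $D_j=(\tilde c-1)2^j/N$ and $\kappa=2/(\tilde c-1)$.

If $h(2M)\ge c_hh(M)$ for $2M\le N/2$, the assumption holds for every rule in Step 1, with $D_j=(1-r)h(2^{j+1})$ and $\kappa=1/((1-r)c_h)$. This covers all powers $M^{-a}$, $a>0$, and the measure $\sqrt{N/M}$ of [18].

The hard problems have the form $\phi_i=\varphi+\xi_i$ with constants $\xi_i$, which we construct first. Let $\zeta(M)$ be the mean of the $\xi_i$ over a uniform subset of size $M$.

**Lemma 3.4.** *Let $T$ be sufficiently large. If $q\ge3$, let $2^{j_*}$ be the largest power of two not exceeding $\min\{N/2,T^2(\log T)/5\}$. If $q<3$, suppose $N\ge T^{2q/(q-1)}$, and let $2^{j_*}$ be the largest power of two not exceeding $T^{(q+1)/(q-1)}/48$. Then there are numbers $\xi_1,\dots,\xi_N$ and $s_j,\pi_j\in(0,1]$, $0\le j<j_*$, such that:*

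*a) $(N^{-1}\sum_i|\xi_i|^q)^{1/q}\le1$, and every $\zeta(M)$ has a symmetric distribution;*

*b) $\mathbb P(\zeta(M)\le-s_j)\ge\pi_j$ for $M\in B_j$;*

*c) $\sum_{j<j_*}(1/s_j+1/\pi_j)\le160\,T$;*

*d) $\mathbb P(|\zeta(M)|>1)\le T^{-5/4}$ for every $M$.*

*Proof.* In both cases $2^{j_*}\le N/2$ and $j_*=O(\log T)$. Form $\lfloor N/2\rfloor$ pairs of indices, and give the two members of each pair opposite values. We call their common modulus the amplitude. A leftover index gets the value $0$.

Let $Q$ be the set of pairs with exactly one member in the sample. Swapping the members of a pair preserves both $Q$ and the uniform distribution. Hence, given $Q$, the sum $M\zeta(M)$ is the sum of the amplitudes in $Q$ with independent fair signs. In particular it is symmetric. A given pair lies in $Q$ with probability $2M(N-M)/(N(N-1))$, which is at least $M/N$ for $M\le N/2$.

*Case $q\ge3$.* Take all amplitudes equal to $1$. Then a) and d) hold. For $M\in B_j$ we have $|Q|\le M$ and $\mathbb E|Q|\ge M(N-M)/N\ge M/2$. Thus $|Q|\ge M/4$ with probability at least $1/3$.

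Put $\ell=\lceil(\log T)/5\rceil$ and $\ell_j=\min\{\ell,\lceil2^j/4\rceil\}$. If $|Q|\ge M/4$, partition $Q$ into $\ell_j$ groups, each of at least $M/(8\ell_j)$ pairs. A sum of $m$ fair signs has fourth moment at most $3m^2$. By the Paley–Zygmund inequality and symmetry, it is at most $-\sqrt m/2$ with probability at least $3/32>1/11$. If this occurs in every group, then $\zeta(M)\le-\sqrt{\ell_j/(32M)}$. So b) holds with

$$s_j=\tfrac18\sqrt{\ell_j/2^j},\qquad\pi_j=\tfrac13\,11^{-\ell_j}.$$

Here $1/s_j\le8\sqrt{2^j/\ell}+16$ and $1/\pi_j\le33\sqrt T$. Since $2^{j_*}\le T^2\ell$, the sum in c) is at most $20T+O(\sqrt T\log T)$.

*Case $q<3$.* Put $T_j=2^{-(j_*-j)/12}\,T$. Since $2^{j_*}\le T^3$, we have $T_j\ge T^{3/4}$. For each $j<j_*$, give the amplitude $2^{j+1}/T_j$ to $P_j=\lceil N/(2^jT_j)\rceil$ pairs, said to be of level $j$. All other pairs get amplitude $0$. As $2^jT_j\le N$, we have $P_j\le2N/(2^jT_j)$. So at most $4NT^{-3/4}$ pairs are needed, and they are available.

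Using $(q-1)-(q+1)/12\ge3/4$, we get

$$\frac1N\sum_i|\xi_i|^q\le2^{q+2}\sum_{j<j_*}\frac{2^{j(q-1)}}{T_j^{q+1}}\le32\,\frac{2^{j_*(q-1)}}{T^{q+1}}\sum_{i\ge1}2^{-3i/4}\le1,$$

which is a). Likewise $\mathbb E|\zeta(M)|\le N^{-1}\sum_i|\xi_i|\le8\sum_jT_j^{-2}\le8j_*T^{-3/2}$, and d) follows from Markov's inequality.

Let $M\in B_j$, and let $Q_j$ be the number of pairs of level $j$ in $Q$. We have $1/T_j\le P_jM/N\le4/T_j$. Two given pairs both lie in $Q$ with probability at most $4M^2/N^2$. Hence

$$\mathbb P(Q_j\ge1)\ge\mathbb EQ_j-\mathbb E\binom{Q_j}2\ge\frac1{T_j}-\frac{32}{T_j^2}\ge\frac1{2T_j}.$$

Given $Q$ with $Q_j\ge1$, fix one of its pairs of level $j$. With probability at least $1/4$, this pair has a negative sign and the remaining sum is nonpositive. Then $\zeta(M)\le-1/T_j$. So b) holds with $s_j=1/T_j$ and $\pi_j=1/(8T_j)$. Finally, $9\sum_jT_j\le9T/(2^{1/12}-1)\le160T$, which is c). $\square$

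Let $\epsilon\le1/2$, $X=1/(4\epsilon)$ and $x_0=0$. Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi=0$ on $[X+1,\infty)$ and

$$\varphi'(x)=-2\epsilon\min\{1,X+1-x\}\qquad(x\le X+1).$$

We consider the problem

$$\phi_i=\varphi+\xi_i,\qquad i=1,\dots,N.\tag{3.4}$$

Here $f_N=\varphi$ is convex and $0\le\varphi\le1$ on $[0,\infty)$. Assumption 2.1 holds with $L=\Delta_f=\sigma=1$ and $V_g=0$. Every sampled gradient is exact, and the iterates are nondecreasing.

Let $\tau$ be the first $k$ with $x_k>X-\delta_{\max}$. For $k\le\tau$ we have $x_k\le X$ and $g_k=-2\epsilon$, so $\mathcal K_\epsilon\ge\tau$. Write $\zeta_k$ for the mean of the $\xi_i$ over $I_k$. The next lemma shows that the acceptance test cannot filter out underestimates.

**Lemma 3.5.** *Run SIRTR with fresh samples on (3.4). If $k<\tau$ and $N^t_{k+1}\in B_j$ with $j<j_*$, then*

$$\mathbb P_k(k\text{ is successful and }\zeta_k\le-s_j)\ge\pi_j\,\mathbb P_k(k\text{ is successful}).$$

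*Proof.* Here $N_k<N$, and $f_{I_k}$ is affine between $x_k$ and $x_k+p_k$. By (3.3), success means that $\eta_2\delta_k\le2\epsilon$ and

$$(1-\eta_1)\frac{\mathrm{Pred}_k}{1-\theta_{k+1}}\ge h^t_k-h(\widetilde N_{k+1}).$$

The sample enters only through $J_k=\varphi(x_k)+\zeta_k-F_k$. By (3.1), both $\mathrm{Pred}_k$ and $1/(1-\theta_{k+1})$ are positive and nonincreasing in $J_k$. So success is the event that $\zeta_k$ lies below a threshold fixed before $I_k$ is drawn. This event and $\{\zeta_k\le-s_j\}$ are nested. The probability of their intersection is therefore the smaller of the two probabilities, which is at least their product. $\square$

We can now bound the number of steps accepted with samples from one block.

**Lemma 3.6.** *Let Assumption 3.3 hold, and run SIRTR with fresh samples on (3.4). Fix a window of iterations $k_0\le k<k_0+K$ and an index $j<j_*$ with $s_j\ge8\gamma\epsilon^2/\eta_2$. Let $Z_j$ count the successful iterations $k<\tau$ of the window with $N^t_{k+1}\in B_j$. Let $\mathcal C$ be the event that $|\zeta_k|\le1$ throughout the window. Then*

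$$\mathbb E_{k_0}[Z_j\mathbb 1_{\mathcal C}]\le\frac2{\pi_j}+\frac{8\kappa}{\eta_1^2s_j}.$$

*Proof.* Call the iterations counted by $Z_j$ *entries*. Call an entry $k$ *critical* if $\zeta_k\le-s_j$ and $\zeta_{k+1}\ge0$. Let $k^*$ be the first critical entry, with $k^*=\infty$ if there is none.

*Entries up to $k^*+1$.* Lemma 3.5 and the conditional symmetry of $\zeta_{k+1}$ give

$$\mathbb P_k(k\text{ is a critical entry})\ge\frac{\pi_j}2\,\mathbb P_k(k\text{ is an entry}).$$

The event $\{k\le k^*+1\}$ is determined before $I_k$ is drawn. Multiply by its indicator, sum over $k$ and take expectations. Two consecutive iterations cannot both be critical, so the left side sums to at most $1$. Thus the expected number of entries $k\le k^*+1$ is at most $2/\pi_j$.

*Later entries.* At iteration $k^*+1$ the stored size lies in $B_j$, and $J_{k^*+1}=\zeta_{k^*+1}-\zeta_{k^*}\ge s_j$. Since $k^*$ is successful, $\delta_{k^*+1}\|g_{k^*+1}\|\le4\gamma\epsilon^2/\eta_2\le s_j/2$. So (3.2) yields

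$$\lambda_k\ge\frac{s_j}{2\kappa D_j}\qquad\text{for all }k\ge k^*+2.$$

Let $k_1<\dots<k_m$ be the entries after $k^*+1$, and suppose that $m\ge1$ and $\mathcal C$ occurs. Then $-1\le F_k\le2$ for $k_1<k\le k_m+1$. With $\underline F=-1$,

$$\Phi_{k_1+1}\le\frac{6\kappa D_j}{s_j}+h(2^j),\qquad\Phi_{k_m+1}\ge h(2^{j+1}).$$

Between these two indices $\Phi_k$ is nonincreasing, whichever blocks are visited. For each $i<m$, the first successful iteration after $k_i$ lies in $(k_i,k_{i+1}]$ and has $N_k\in B_j$. It lowers $\Phi_k$ by at least $\eta_1^2D_j$. Therefore $(m-1)\eta_1^2\le\kappa(1+6/s_j)$, and $m\le8\kappa/(\eta_1^2s_j)$. $\square$

**Theorem 3.7.** *Fix $q\in[2,\infty]$, $\beta\in(0,1)$ and $\kappa,\eta_1,\eta_2,\gamma,\delta_{\max}$. There are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $N\ge2$, with $N\ge\epsilon^{-2}M_q(\epsilon)$ if $q<3$. Then there is a problem (3.4) on which every implementation of SIRTR that uses fresh samples and satisfies Assumption 3.3 has*

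$$\mathbb P\big(W_\epsilon\ge c\,\epsilon^{-2}\min\{N,M_q(\epsilon)\}\big)\ge1-\beta .$$

*The measure $h$, the remaining parameters and the rules in Steps 1 and 2 may depend on $\epsilon$, $N$ and the problem. The rules may also depend on the whole history.*

*Proof.* Set

$$K=\Big\lfloor\frac{\eta_2}{16\epsilon^2}\Big\rfloor,\qquad\rho=(\beta/2)^{16},\qquad\alpha=\min\Big\{\frac1{\eta_2},\frac1{80\gamma},\frac{\rho\eta_1^2}{2560\kappa}\Big\}.$$

Apply Lemma 3.4 with $T=\alpha K$. Its condition on $N$ holds because $T\le\epsilon^{-2}$. By part c), $s_j\ge1/(160T)\ge8\gamma\epsilon^2/\eta_2$ for every $j<j_*$.

Call iteration $k$ *cheap* if it is successful, $k<\tau$ and $N^t_{k+1}<2^{j_*}$. Let $Y_i$ be the fraction of cheap iterations in the window $iK\le k<(i+1)K$. Lemma 3.6 and parts c), d) of Lemma 3.4 give, for small $\epsilon$,

$$\mathbb E_{iK}[Y_i]\le\frac{8\kappa}{\eta_1^2}\cdot\frac{160T}K+KT^{-5/4}\le\rho .$$

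By convexity, $\rho^{-Y_i}\le1+Y_i/\rho$. So $\prod_{i<m}(\rho^{-Y_i}/2)$ is a nonnegative supermartingale starting at $1$. If $\sum_{i<m}Y_i\ge m/16$ for some $m\ge1$, it reaches $\beta^{-m}\ge1/\beta$. By the maximal inequality, this has probability at most $\beta$. Outside this event, for every $k\ge K$,

$$\text{at most }K\lceil k/K\rceil/16\le k/8\text{ of the first }k\text{ iterations are cheap.}\tag{3.5}$$

If $\tau=\infty$ then $W_\epsilon=\infty$, so let $\tau<\infty$. We claim that, for some $k$ with $K\le k<\tau$, at least $k/4$ of the first $k$ iterations are successful. Otherwise $\delta_k\le\delta_{\max}\gamma^{-k/2}$ for all such $k$. Accepted steps have length at most $2\epsilon/\eta_2$, so the first $K$ iterations cover at most $X/2$. Hence, for small $\epsilon$,

$$x_\tau\le\frac X2+\frac{\delta_{\max}}{1-\gamma^{-1/2}}\le X-\delta_{\max},$$

which contradicts the definition of $\tau$.

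By the claim and (3.5), at least $K/8$ successful iterations before $\tau$ use $2^{j_*}$ terms or more. So $W_\epsilon\ge K2^{j_*}/8$, and $2^{j_*}$ is at least a constant multiple of $\min\{N,M_q(\epsilon)\}$. $\square$

**Remark 3.8.** On (3.4) the accuracy conditions of [1] hold with certainty, even for samples of size one. The lower bound comes entirely from constants added to the terms, which affect neither the objective nor any gradient. This is consistent with the iteration bound of [1], whose constants depend on $h(N-1)$.

For bounded terms and $N\le\epsilon^{-4}\log(1/\epsilon)$, the theorem gives a cost of order at least $N\epsilon^{-2}$. In that range, fresh sampling saves at most a constant factor over full evaluation in the worst case.

### 3.3. Complexity analysis: the upper bound

Let $\omega$ be a decreasing function on the positive integers with $\omega(1)=1$ and $\omega(2M)\ge\omega(M)/2$. Let $\mathcal N(\delta)$ be the least $M\le N/2$ with $\omega(M)\le\mu\delta^2$, and let $\mathcal N(\delta)=N$ if there is none. We run SIRTR with

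$$h(M)=\omega(M)\ \ (M<N),\qquad\mu=\delta_{\max}^{-2},\qquad N_0=1,\qquad N^t_{k+1}=\mathcal N(\delta_k)\ \text{ if }N_k<N.\tag{3.6}$$

The initial term is drawn uniformly. The gradient $g_k$ uses a new uniform sample of size $N^t_{k+1}$, drawn independently of the function sample. Step 1 may follow any admissible rule. The other parameters are arbitrary and fixed, and all constants below may depend on them. Assumption 3.3 holds with $\kappa=2/(1-r)$.

We will use the relations

$$h^t_k\le\mu\delta_k^2,\qquad\mu\delta_k^2\le2h^t_k\ \text{ if }N^t_{k+1}<N,\qquad\mu\delta_k^2\le2\gamma^2h_k\ \text{ if }N_k<N.\tag{3.7}$$

The first holds by definition and shows that Step 2 is respected. The second follows from the minimality of $\mathcal N(\delta_k)$ and $\mu\delta_k^2\le1$. The third is clear before the first success, when $h_k=1$. Afterwards it follows from the second, since $\delta_k$ is at most $\gamma$ times the last successful radius. In particular, $h^t_k\le2\gamma^2h_k$ for all $k$.

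The first lemma will allow us to sum failure probabilities over an entire run.

**Lemma 3.9.** *Under (3.6) there is a constant $c_1$ such that, if $F_k\ge\underline F$ for all $k\le m$, then*

$$\sum_{k\le m}h^t_k\le c_1(1+F_0-\underline F).$$

*Proof.* Cut the sequence $0,\dots,m$ after each successful iteration. In a piece starting at $k'$, the size $N_k$ is constant and $\delta_k=\gamma^{k'-k}\delta_{k'}$. By (3.7), the piece contributes at most $2\gamma^2h_{k'}/(1-\gamma^{-2})$.

Every piece but the last lowers $\Phi_k$ by at least $\eta_1^2(1-r)h_{k'}$, and the last has $h_{k'}\le1$. The claim follows from $\Phi_m\ge0$ and $\Phi_0=1+(F_0-\underline F)/\lambda_0$. $\square$

Write $\psi_k=f_{I_k}-f_N$. For a constant $C$, consider the conditions

$$\|g_k-\nabla f_N(x_k)\|\le C\delta_k,\qquad|\psi_k(x_k+p_k)-\psi_k(x_k)|\le Ch^t_k.\tag{3.8}$$

The next lemma concerns a single run and needs only an upper bound on the jumps.

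**Lemma 3.10.** *Let (3.6) hold and let $\nabla f_N$ be $L$-Lipschitz. Suppose that every iteration satisfies (3.8), $F_k\ge\underline F$ and $J_k\le\Gamma d_k$, where $\Gamma\ge0$. Then, for all $\epsilon\le1/2$,*

$$\mathcal K_\epsilon\le C'\epsilon^{-2},\qquad W_\epsilon\le C'\epsilon^{-2}\mathcal N(\epsilon/C'),$$

*where $C'$ depends only on $C$, $\Gamma$, $L$ and an upper bound on $F_0-\underline F$.*

*Proof.* By (3.1), $\theta_k\ge\underline\theta=\min\{\theta_0,(1-\eta_1)/(1+\Gamma)\}$. Hence $\mathrm{Pred}_k\ge\underline\theta\delta_k\|g_k\|-\Gamma d_k$. Since also $d_k\le\mathrm{Pred}_k/\eta_1$, we obtain

$$\mathrm{Pred}_k\ge c_2\delta_k\|g_k\|,\qquad c_2=\frac{\underline\theta}{1+\Gamma/\eta_1}.$$

From (3.3), (3.7), (3.8) and the Lipschitz condition,

$$\mathrm{Ared}_k\ge\mathrm{Pred}_k-c_3\delta_k^2,\qquad c_3=C\mu+C+L/2+\mu .$$

So iteration $k$ is successful if $\|g_k\|\ge c_4\delta_k$, where $c_4=\max\{\eta_2,c_3/((1-\eta_1)c_2)\}$. For $k<\mathcal K_\epsilon$ we have $\|g_k\|\ge\epsilon-C\delta_k$, so success is guaranteed when $\delta_k\le\epsilon/(C+c_4)$. Consequently

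$$\delta_k\ge\underline\delta=\min\Big\{\delta_0,\frac{\epsilon}{\gamma(C+c_4)}\Big\}\qquad\text{for }k\le\mathcal K_\epsilon .$$

Each success before $\mathcal K_\epsilon$ lowers the nonnegative quantity $\Phi_k$ by at least $\eta_1\eta_2c_2\underline\delta^2$. So there are $O(\epsilon^{-2})$ successes. The failures outnumber them by at most $\log_\gamma(\delta_0/\underline\delta)$.

Finally, all trial sizes before $\mathcal K_\epsilon$ are at most $\mathcal N(\underline\delta)$. This includes the case $N_k=N$, which arises only if $\mathcal N(\delta_{k'})=N$ for an earlier $k'$. $\square$

We use two published inequalities. Let $S$ and $S'$ be the sums of $M$ draws from a finite population, without and with replacement respectively.

- Hoeffding [14, Theorem 4]: $\mathbb E\,\chi(S)\le\mathbb E\,\chi(S')$ for every continuous convex $\chi$.
- Fuk and Nagaev [19, Corollary 1.8], with constants rounded: if the population has mean zero and $q$-th absolute moment at most $\sigma^q$, where $2\le q\le3$, then for $u>0$
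$$\mathbb P(S'\ge u)\le5M\sigma^qu^{-q}+\exp\big(-u^2/(256M\sigma^2)\big).$$

Assumption 2.1 for $q>3$ implies it for $q=3$, with the same $M_q$. So in the rest of this section we take $q\le3$, and choose

$$\omega(M)=\max\Big\{\sqrt{\frac{\log(eM)}M},\ M^{-(q-1)/(q+1)}\Big\}.\tag{3.9}$$

**Lemma 3.11.** *Let Assumption 2.1 hold, fix $x$, and let $I$ be a uniform subset of size $M$. For $C\ge32\sigma$,*

$$\mathbb P\big(|f_I(x)-f_N(x)|>C\omega(M)\big)\le460\,\frac{\sigma^2}{C^2}\,\omega(M).$$

*Proof.* Take the population $\phi_i(x)-f_N(x)$. Markov's inequality, Hoeffding's comparison for $\chi(s)=(s-u/2)^+$, and the Fuk–Nagaev inequality give

$$\mathbb P(S\ge u)\le\frac2u\int_{u/2}^\infty\mathbb P(S'\ge s)\,ds\le\frac{40M\sigma^q}{u^q}+\frac{512M\sigma^2}{u^2}\exp\Big(-\frac{u^2}{1024M\sigma^2}\Big).$$

Let $\omega=\omega(M)$ and $u=CM\omega$. By (3.9), $M^{1-q}\omega^{-q}\le\omega$ and $M\omega^2\ge\log(eM)$. So the two terms are at most $40(\sigma/C)^2\omega$ and $190(\sigma/C)^2\omega$. The lower tail is treated in the same way. $\square$

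**Theorem 3.12.** *Let Assumption 2.1 hold, and run SIRTR with fresh samples, (3.6) and (3.9). For every $\beta\in(0,1)$ there is $C_\beta$, depending on $q,L,\Delta_f,\sigma,V_g$ but not on $N$ or $n$, such that with probability at least $1-\beta$,*

$$\mathcal K_\epsilon\le C_\beta\epsilon^{-2},\qquad W_\epsilon\le C_\beta\,\epsilon^{-2}\min\{N,M_q(\epsilon)\}\qquad\text{for all }\epsilon\le1/2 .$$

*Proof.* Let $C\ge32\sigma$. Call iteration $k$ *good* if (3.8) holds and $|\psi_k(x_k)|\le Ch^t_k$. An iteration with $N^t_{k+1}=N$ is always good.

Let $M=N^t_{k+1}<N$. The gradient error has second moment at most $V_g/M$. Given $p_k$, the increment $\psi_k(x_k+p_k)-\psi_k(x_k)$ has second moment at most $V_g\delta_k^2/M$, as one sees by integrating the gradients along the step. Chebyshev's inequality, (3.7), the bound $1/M\le(h_k^t)^2$ and Lemma 3.11 now give

$$\mathbb P_k(k\text{ is not good})\le c_5C^{-2}h^t_k,\qquad c_5=(\mu+2/\mu)V_g+460\sigma^2 .$$

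Except with probability $\sigma^2/(4C^2)$, we have $|F_0-f_N(x_0)|\le2C$. Suppose so, and let $m\le\infty$ be the first iteration that is not good. By induction,

$$|F_k-f_N(x_k)|\le2Ch_k\qquad\text{for }k\le m.\tag{3.10}$$

Lemma 3.9 with $\underline F=f_{low}-2C$ gives $\sum_{k\le m}h^t_k\le c_1(1+\Delta_f+4C)$. The event $\{k\le m\}$ is determined before iteration $k$. So the total failure probability is at most

$$\frac{\sigma^2}{4C^2}+\frac{c_5c_1(1+\Delta_f+4C)}{C^2},$$

which is below $\beta$ for large $C$.

If no failure occurs, (3.10) gives $J_k\le Ch^t_k+2Ch_k\le2(\gamma^2+1)Cd_k/(1-r)$. So Lemma 3.10 applies. By (3.9), $\mathcal N(\epsilon/C')=O(\min\{N,M_q(\epsilon)\})$. $\square$

This implementation uses $q$, but none of $L,\Delta_f,\sigma,V_g,\beta,\epsilon$.

## 4. Sampling with exchanges

Theorem 3.7 shows that tuning a regular measure or the sample sizes cannot help. Algorithm 3.1 leaves one more choice open, namely which indices enter $I_k$. We use it to keep the upward jumps of order $(\log M)/M$, although a sample mean fluctuates by about $M^{-1/2}$.

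**Assumption 4.1.** Assumption 2.1 holds with $q=\infty$, and $\|\nabla\phi_i(x)-\nabla f_N(x)\|\le G$ for all $i$ and $x$.

Bounded values and gradients are also assumed in [1]. The problem (3.4) for $q=\infty$ satisfies Assumption 4.1, so the lower bound for fresh samples applies to this class. In this section we use (3.6) with

$$\omega(M)=\frac{\log(eM)}M.\tag{4.1}$$

> **Algorithm 4.2: choice of $I_k$.** The parameter is $A>0$. Let $M=N^t_{k+1}$. If $M=N$, use all terms. Otherwise:
>
> 1. Draw a uniform pair $I,I'$ of disjoint sets of size $M$, and sort each by the values $\phi_i(x_k)$. Let $\nu=\min\{M,\lceil3\sqrt{2M\log(eM)}\rceil\}$.
> 2. For $0\le j\le\nu$, obtain $S_j$ from $I$ by replacing its $j$ highest members with the $j$ lowest members of $I'$. Obtain $S_{-j}$ by replacing its $j$ lowest members with the $j$ highest members of $I'$.
> 3. Let $U_k=F_k+Ah_k$. Among the sets $S_j$ with $|j|\le\nu$ and $f_{S_j}(x_k)\ge U_k$, let $I_k$ be one of lowest value. If there is none, take a set $S_j$ of highest value.

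Let $f^-_k$ and $f^+_k$ be the lowest and highest of the values $f_{S_j}(x_k)$. Consecutive sets differ by one exchange, so their values differ by at most $2\sigma/M\le2\sigma h^t_k$. Therefore

$$\min\{U_k,f^+_k\}\le f_{I_k}(x_k)\le\max\{U_k+2\sigma h^t_k,\ f^-_k\}.\tag{4.2}$$

For $M=N$ we set $f_k^\pm=f_N(x_k)$, and (4.2) remains true.

We need two standard bounds for a uniform sample of size $M$ from a population $z_1,\dots,z_N$. For $\ell\ge1$, each fails with probability at most $e^{-\ell}$.

- **(B)** If $|z_i|\le\sigma$ and $N^{-1}\sum_i z_i^2\le v^2$, the sample mean exceeds the population mean by at most $v\sqrt{2\ell/M}+\sigma\ell/M$.
- **(V)** If the $z_i$ are vectors with mean zero and $\|z_i\|\le a$, the sample mean has norm at most $4a\sqrt{\ell/M}$.

Bound (B) is Bernstein's inequality [8, Theorem 2.10], whose exponential moment estimate carries over by Hoeffding's comparison. For (V), the norm of the sample sum has mean at most $a\sqrt M$, and one exchange alters it by at most $2a$. Its Doob martingale thus has increments at most $2a$, and Azuma's inequality applies.

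The key point is that the candidate values nearly enclose the unknown value $f_N(x_k)$, however small the variance of the terms is at $x_k$.

**Lemma 4.3.** *Let Assumption 4.1 hold, and let $M=N^t_{k+1}<N$ satisfy $\omega(M)\le1/128$. With $\mathbb P_k$-probability at least $1-12(eM)^{-2}$,*

$$f^-_k\le f_N(x_k)+66\sigma h^t_k,\qquad f^+_k\ge f_N(x_k)-66\sigma h^t_k .$$

*Proof.* Put $\ell=2\log(eM)$ and $u=\sqrt{\ell/M}=\sqrt{2h^t_k}\le1/8$. Then $3uM\le\nu\le4uM\le M/2$.

Let $y_i=\phi_i(x_k)-f_N(x_k)$, with positive and negative parts $y_i^\pm\ge0$. Let $v_\pm^2$ be the population means of $(y_i^\pm)^2$, and let $v^2=v_+^2+v_-^2\le\sigma^2$. Set

$$b=\frac{3u}{v+6\sigma u}\le\frac1{2\sigma},\qquad R=\sqrt2\,vu+\sigma u^2 .$$

Write $\langle\cdot\rangle_I$ for the mean over $I$. The population means of $y^+$ and $y^-$ are equal, hence at most $v/2$. Each quantity averaged below has modulus at most $|y_i|$. So, by (B), the six bounds

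$$\begin{aligned}&\langle y^+\rangle_I\le v/2+R,&&\langle y-b(y^+)^2\rangle_I\le-bv_+^2+R,&&\langle-y\rangle_I\le R,\\&\langle y^-\rangle_{I'}\le v/2+R,&&\langle-b(y^-)^2\rangle_{I'}\le-bv_-^2+R,&&\langle y\rangle_{I'}\le R\end{aligned}$$

hold together except with probability $6e^{-\ell}$. Assume that they do.

Since $v/2+R\le v+6\sigma u$, we have $b\sum_Iy_i^+\le3uM\le\nu$. Hence there is $a\in[0,4u]$ such that the weights $w_i=by_i^++a$, $i\in I$, sum to $\nu$. They lie in $[0,1]$. The sum of the $\nu$ highest $y_i$ in $I$ is therefore at least

$$\sum_Iw_iy_i=b\sum_I(y_i^+)^2+a\sum_Iy_i .$$

In the same way, the sum of the $\nu$ lowest $y_i$ in $I'$ is at most $-b\sum_{I'}(y_i^-)^2+a'\sum_{I'}y_i$ for some $a'\in[0,4u]$. It follows that

$$\langle y\rangle_{S_\nu}\le-bv^2+2R+8uR .$$

Now $bv^2\ge3u(v-6\sigma u)$ and $8uR\le13\sigma u^2$. Thus

$$\langle y\rangle_{S_\nu}\le(2\sqrt2-3)uv+33\sigma u^2\le66\sigma h^t_k .$$

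This bounds $f_k^-$. Replacing $y$ by $-y$ and $S_\nu$ by $S_{-\nu}$ bounds $f^+_k$. $\square$

**Theorem 4.4.** *Let Assumption 4.1 hold and let $\beta\in(0,1)$. There is $A_0$, depending on $\sigma,G,\Delta_f,\beta$ but not on $L$, $N$ or $n$, with the following property. Run SIRTR with (3.6), (4.1) and Algorithm 4.2, where $A\ge A_0$. Then, with probability at least $1-\beta$,*

$$\mathcal K_\epsilon\le C_\beta\epsilon^{-2},\qquad W_\epsilon\le C_\beta\,\epsilon^{-2}\min\{N,\epsilon^{-2}\log(1/\epsilon)\}\qquad\text{for all }\epsilon\le1/2,$$

*where $C_\beta$ depends on $A,L,\sigma,G,\Delta_f$ but not on $N$ or $n$.*

*Proof.* Call iteration $k$ *good* if (3.8) holds and

$$f^-_k\le f_N(x_k)+Ch^t_k,\qquad f^+_k\ge f_N(x_k)-Ch^t_k.\tag{4.3}$$

We first choose $C$ so that all iterations are good with probability at least $1-\beta$. On every run $F_k\ge\underline F=f_{low}-\sigma$. So Lemma 3.9 gives $\sum_kh^t_k\le H$, where $H=c_1(1+\Delta_f+2\sigma)$. Fix an integer $M_0\ge2H/\beta$ with $\omega(M_0)\le1/128$, and let $M=N^t_{k+1}$.

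Suppose $M_0\le M<N$, and take $\ell$ and $u$ as in Lemma 4.3. By (V) and (3.7), except with probability $e^{-\ell}$,

$$\|g_k-\nabla f_N(x_k)\|\le4Gu\le6G\sqrt\mu\,\delta_k .$$

The increments of $\phi_i-f_N$ along $p_k$ have mean zero and modulus at most $G\delta_k$, and $p_k$ is independent of $I$. By (V), except with probability $e^{-\ell}$, their mean over $I$ has modulus at most $4Gu\delta_k$. At most $4uM$ exchanges change this mean by at most $8Gu\delta_k$. Hence

$$|\psi_k(x_k+p_k)-\psi_k(x_k)|\le12Gu\delta_k\le24G\mu^{-1/2}h^t_k .$$

Take $C\ge\max\{66\sigma,6G\mu^{1/2},24G\mu^{-1/2}\}$. Together with Lemma 4.3, these bounds give

$$\mathbb P_k(k\text{ is not good})\le14(eM)^{-2}\le2h^t_k/M_0 .$$

Suppose $M<M_0$. Then $\mu\delta_k^2\ge h^t_k\ge\omega(M_0)$, while the errors in (3.8) and (4.3) are at most $G$, $G\delta_{\max}$ and $\sigma$. After enlarging $C$, such iterations are always good. So are those with $M=N$. The total failure probability is thus at most $2H/M_0\le\beta$.

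Set $A_0=2C$ and consider a run on which all iterations are good. We claim that

$$U_k\ge f_N(x_k)\qquad\text{for all }k.\tag{4.4}$$

This holds for $k=0$, because $h_0=1$ and $A\ge\sigma$. An unsuccessful iteration changes neither side. At a successful iteration, (4.2), (4.3) and the induction hypothesis give $\psi_k(x_k)\ge-Ch^t_k$. Then (3.8) gives $F_{k+1}\ge f_N(x_{k+1})-2Ch_{k+1}$, which proves (4.4) for $k+1$.

By (4.3) and (4.4), $f^-_k\le U_k+Ch^t_k$. The upper bound in (4.2) now yields

$$J_k\le Ah_k+(2\sigma+C)h^t_k\le\frac{A+2\gamma^2(2\sigma+C)}{1-r}\,d_k .$$

So Lemma 3.10 applies. By (4.1), $\mathcal N(\epsilon/C')=O(\min\{N,\epsilon^{-2}\log(1/\epsilon)\})$. $\square$

**Remark 4.5.** These estimates need not be accurate to order $\delta_k^2$. They may exceed $f_N(x_k)$ by an amount of order $\delta_k$, but by (4.4) they fall short of it by at most $Ah_k$. This one-sided accuracy is enough because only upward jumps lower the penalty parameter.

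## 5. Conclusions

With fresh samples and a regular restoration phase, SIRTR has worst-case cost of order $\epsilon^{-2}M_q(\epsilon)$ on large sums. This is $\epsilon^{-8}$ for bounded variance and $\epsilon^{-6}\log(1/\epsilon)$ from the third moment on. For bounded terms and gradients, exchanging $O(\sqrt{M\log M})$ indices in each sample of size $M$ saves a factor $\epsilon^{-2}$ and gives the sample sizes anticipated in [1], up to a logarithm.

The bounds hold at a fixed confidence level, and we make no claim about upper bounds in expectation or about practical performance. The lower bound does not cover nested samples or restoration phases that violate Assumption 3.3. For $q<3$, the exact order remains open when $N$ lies between $\epsilon^{-4}\log(1/\epsilon)$ and $\epsilon^{-4q/(q-1)}$. We also do not know whether the parameter $A$ can be chosen without bounds on $\sigma$, $G$ and $\Delta_f$.
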